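\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,geometry,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
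\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bsi}{\boldsymbol{\sigma}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Complexity of the Multiple Optimal Stopping Problem\\ with Complementarities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multiple optimal stopping problem each of $N$ interacting processes receives its own stopping time, and dynamic programming faces $2^N$ survival vectors. We determine how much of this cost disappears when the reward is supermodular in the stopping dates. We first reduce the problem, at accuracy $\e$, to $O(\e^{-1}\log\e^{-1})$ rounds of least squares regression along uncontrolled paths, whatever the number of components, the number of dates and the dimension of the noise. At each fixed accuracy, the resulting scheme is polynomial in the numbers of components and dates. We then prove that every algorithm needs $N^{\Omega(1/\e)}$ evaluations of the reward in the worst case. The exponent of the scheme is therefore optimal up to a factor $\log\e^{-1}$, and up to a constant when each component has two possible stopping dates. No fully polynomial scheme exists, even for equally weighted components, although each maximization in the dynamic programming recursion is easy.
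\end{abstract}

\section{Introduction}

\noindent\textbf{Multiple Optimal Stopping.} A controller observes $N$ stochastic processes over $p$ periods, stops each of them at a time of her choice, and receives a reward that couples her decisions. Kobylanski, Quenez and Rouy-Mironescu \cite{KQR} developed the general theory, and Talbi, Touzi and Zhang \cite{TTZ} studied the limit of a large symmetric population. Without symmetry, dynamic programming meets two obstacles. Each step maximizes over the $2^N$ subsets of components, and the continuation value has to be known for all these subsets.

Lauri\`ere and Talbi \cite{LT} address the first obstacle by stopping one component per date, and the second by training one neural network that takes the survival vector as an input. Their error bounds contain a constant exponential in $p$, and an approximation error that involves a maximum over all survival vectors. They also require the transitions to have a bounded density with respect to the sampling law, which forces this law to be atomic because stopped components do not move. Their work leaves open when the problem can be solved at a cost polynomial in $N$.

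\medskip
\noindent\textbf{Guarantees in High Dimension.} For a single stopping time and a fixed number of dates, Gonon \cite{Gonon} showed that networks of polynomial size approximate the value function. Chen and Goldberg \cite{CG} gave a simulation scheme that is polynomial in $p$ at each accuracy $\e$, with an exponent of order $1/\e$. The closest results for many decisions evaluate a first-order method recursively along simulated paths. Zhang and Jaillet \cite{ZJ} treat convex programs that couple consecutive stages, with $e^{O(1/\e^2)}$ gradient calls per stage when diameters and Lipschitz constants are bounded. Cetin, Chen and Goldberg \cite{CCG} obtain a cost $e^{\mathrm{poly}(1/\e)}$ per decision for packing problems. These include many exercise rights on one reward stream, and independent sets in bipartite graphs of bounded degree. In the problem considered here, all components and dates may interact, and the Euclidean constants that enter such exponents grow with the size of the problem.

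\medskip
\noindent\textbf{The Role of Complementarities.} For a general reward an exponential cost in $N$ is unavoidable (Remark~\ref{rem:needle}). The classical structure that makes maximization over subsets polynomial is supermodularity \cite{GLS,Lovasz}. Here it means that keeping one component alive makes it more attractive to keep the others alive. It is preserved by expectations and by partial maximization \cite{Topkis}, so each maximization in the dynamic program is polynomial once the continuation value is available. This removes the first obstacle, and one may hope that the whole problem becomes polynomial in $N$, $p$ and $1/\e$. We show that this hope fails, and we identify the correct complexity.

\medskip
\noindent\textbf{Contributions.} We normalize the reward so that the influences of the components sum to at most one in each scenario. A parameter $\Gamma\in[1,N]$ measures how much these influences vary between scenarios, with $\Gamma=1$ for equal weights.
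\begin{itemize}
\item \textbf{Reduction to Regression:} An $\e$-optimal policy is obtained from $O(\e^{-1}\log\e^{-1})$ rounds of regression. No regression takes the survival vector as an input, no density assumption is needed, and the regression errors add up instead of compounding (Theorem~\ref{thm:regression}).
\item \textbf{Approximation Scheme:} The value and a policy are computed with
\[
N\,(\Gamma p/\e)^{O(\e^{-1}\log\e^{-1})}
\]
evaluations of the reward. The exponent is $O(1/\e)$ when each component has two possible stopping dates (Theorem~\ref{thm:upper}).
\item \textbf{Lower Bound:} Every algorithm needs $\Gamma^{\Omega(1/\e)}$ evaluations, hence $N^{\Omega(1/\e)}$ in the worst case, already with two dates per component. With equal weights it still needs $2^{\Omega(1/\sqrt\e)}$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}).
\end{itemize}
In the language of stochastic programming, the last result says that $p$-stage submodular minimization requires $N^{p-o(1)}$ evaluations at accuracy of order $1/p$. The exponential growth in the number of stages that is familiar from scenario trees \cite{Shapiro} is thus necessary even in this class. To our knowledge, no superpolynomial lower bound was known for it.

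Several ingredients are borrowed. We use the Lov\'asz extension on products of chains \cite{Lovasz,Bach}, and the progressive hedging method of Rockafellar and Wets \cite{RW}, whose ergodic rate goes back to He and Yuan \cite{HY}. Representing a Snell envelope by a monotone non-adapted process is in the spirit of Bank and El Karoui \cite{BEK}. Hiding a random partition from value queries by concentration is a standard device \cite{FMV,SF}. Chakrabarty, Chen and Khanna \cite{CCK} used it to bound the number of parallel rounds in submodular minimization, and Chen and Peng \cite{CP} used a tree of hidden structures for dynamic submodular maximization. Behnezhad, Roghani and Rubinstein \cite{BRR} obtained an exponent $\Omega(1/\e)$ for local matching algorithms by a different construction. The main new steps are the reduction of each component to $\e^{-2}$ random dates, and a supermodular reward in which information can only be uncovered from the leaves of the scenario tree upwards.

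Section~\ref{sec:setting} sets up the problem and reduces the number of dates. Section~\ref{sec:main} contains the algorithm, its analysis and the lower bound. Section~\ref{sec:diffusion} treats diffusions in continuous time, and Appendix~\ref{sec:appendix} proves a deterministic lemma.

\medskip
\noindent\textbf{Notation.} As in \cite{LT}, $[n]:=\{0,\dots,n\}$ and $[n]^*:=\{1,\dots,n\}$. The canonical basis of $\R^N$ is $(\be_k)$. The letters $C$ and $c$ stand for positive absolute constants that may change from line to line.

\section{The discrete-time setting}\label{sec:setting}

Let $\mu$ be a probability measure on a measurable space $E$. We work on $\Omega:=E^p$ with $\PP:=\mu^{\otimes p}$ and $\cF_n:=\sigma(\omega_1,\dots,\omega_n)$. The set of $[p]$-valued stopping times is $\cT_p$.

\subsection{The original problem}

Given dates $\bt\in[p]^N$, the model of \cite{LT} sets $I^k_n:=\one_{n\le t_k}$ and
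\begin{equation}\label{eq:model}
\bX_{n+1}=\bX_n+F_n(\bX_n,\omega_{n+1})\bI_{n+1},\qquad
G(\omega,\bt):=\sum_{n=0}^{p-1}c_n(\bX_n,\bI_n,\bI_{n+1})+g(\bX_p),
\end{equation}
with a coordinatewise product. Only the pathwise reward $G$ will matter. We therefore allow any measurable $G:\Omega\times[p]^N\to[-1,1]$, usually omit $\omega$, and study
\[
V_0:=\sup_{\btau\in\cT_p^N}\E[G(\btau)].
\]
Using an independent random seed does not increase this value. The \emph{influence} $o_k(\omega)$ of component $k$ is the maximum of $|G(\omega,\bt)-G(\omega,\bt')|$ over pairs $\bt,\bt'$ that differ only in coordinate $k$.

\begin{assumption}\label{ass:main}
{\rm(i)} For every $\omega$, the reward is supermodular:
$G(\bt\vee\bt')+G(\bt\wedge\bt')\ge G(\bt)+G(\bt')$.\\
{\rm(ii)} We have $\sum_k o_k(\omega)\le1$ for every $\omega$, and $\sum_k\sup_\omega o_k(\omega)\le\Gamma$ for a given $\Gamma\in[1,N]$.
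\end{assumption}

The first condition in (ii) fixes the unit in which accuracy is measured, and it implies the second with $\Gamma=N$. We call the problem \emph{binary} if $G$ depends on each $t_k$ only through $\one_{t_k>n_k}$, for a known date $n_k<p$.

An algorithm may draw samples from $\mu$ and make \emph{queries}, that is, evaluate $G$ at pairs $(\omega,\bt)$ of its choice. It has \emph{accuracy $\e$} if its output is within $\e$ of $V_0$ with probability at least $2/3$. Operations on real numbers have unit cost.

\begin{remark}
Condition (i) holds for $G=\sum_kZ^k_{t_k}+\sum_nf_n(\omega,\bI_n)$, where the processes $Z^k$ are arbitrary and the $f_n(\omega,\cdot)$ are supermodular. This describes projects with individual exit values and synergies between active projects. It also covers interacting dynamics. Suppose that in \eqref{eq:model} we have $\bX_0\ge0$, and that $g$ and the coordinates of $F_n(\cdot,\omega_{n+1})$ are polynomials with nonnegative coefficients. Then $g(\bX_p)$ is a nonnegative combination of products of survival indicators, hence supermodular, and any term $\sum_kZ^k_{t_k}$ may be added to it. Concave utilities of total wealth, such as the logarithmic example of \cite{LT}, are in general not covered.
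\end{remark}

\begin{remark}\label{rem:needle}
Some structure is necessary. Take $p=1$, $x_k:=2t_k-1$ and a uniformly random $\kappa\in\{\pm1\}^N$. The reward $\frac12(\frac1N\sum_k\kappa_kx_k-\frac12)_+$ has influences at most $1/N$ and value $1/4$. By Hoeffding's inequality, a given query returns zero with probability at least $1-e^{-N/8}$. Distinguishing this reward from zero takes at least $e^{N/8}/3$ queries.
\end{remark}

Assumption~\ref{ass:main} is in force until the end of Section~\ref{sec:convergence}. We separate the stand-alone rewards from the interaction by setting
\[
w_k:=o_k+\frac1N,\qquad
r^k_n:=\frac{G(n\be_k)-\min_{s}G(s\be_k)}{w_k}\in[0,1],\qquad
H(\bt):=G(\bt)-\sum_kw_kr^k_{t_k}.
\]
By supermodularity, an increment of $G$ in $t_k$ is smallest when the other dates all equal $0$, and largest when they all equal $p$. This has two consequences. First, all $w_k$ and $r^k_n$ are computed at a given $\omega$ with $2N(p+1)$ queries. Second, let $\bar H^k_n$ be the value of $H$ when $t_k=n$ and the other dates equal $p$. Then $H$ is supermodular, and if $\bt'$ is obtained from $\bt$ by increasing coordinate $k$,
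\begin{equation}\label{eq:H}
0\le H(\bt')-H(\bt)\le\bar H^k_{t'_k}-\bar H^k_{t_k},\qquad \bar H^k_p-\bar H^k_0\le2w_k.
\end{equation}

Let $\E^k$ be the expectation under the probability measure proportional to $w_k\,d\PP$, and let $\E^k_n:=\E^k[\,\cdot\,|\cF_n]$. For a family $f=(f^k)_{k\in[N]^*}$ of random variables or vectors, put
\[
|f|_w^2:=\sum_kw_k|f^k|^2,\qquad \|f\|^2:=\E|f|_w^2.
\]
Since $\sum_kw_k\le2$, we have
\begin{equation}\label{eq:CS}
\sum_k\E\big[w_k|f^k|\big]\le\sqrt2\,\|f\|.
\end{equation}

A \emph{regression round} receives finitely many families $f$ of $[0,1]$-valued random variables. For each of them and each $n\in[p]$, it returns $\cF_n$-measurable, $[0,1]$-valued approximations $\hE^k_nf^k$ of $\E^k_nf^k$, with $\hE^k_pf^k=f^k$. The \emph{total regression error} is
\begin{equation}\label{eq:Delta}
\Delta:=\sum_{\text{rounds}}\ \sum_f\ \sum_{n\in[p]}\big\|(\hE^k_nf^k-\E^k_nf^k)_k\big\|.
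\end{equation}

\subsection{The reduced problem}\label{sec:reduced}

Let $\e=1/M$, where $M\ge2$ is a power of two, and let $q:=M^2$. By \eqref{eq:H}, delaying a component never decreases $H$. We may therefore delay it for as long as its stand-alone problem loses little, and this will leave only $q$ relevant dates.

The following construction is carried out for all $k$ simultaneously, and we omit the superscript $k$. Start from $\rho_n:=\hE_nr_n$ and $U^0_n:=0$. For $j\in[M]^*$ and $n\in[p]$, set
\begin{equation}\label{eq:layers}
\begin{gathered}
S^j_n:=\{\rho_n-U^{j-1}_n\ge1-j\e\},\qquad \chi^j_n:=\max_{s\ge n}\one_{S^j_s},\\
U^j_n:=U^{j-1}_n+\e\big(\one_{S^j_n}+\one_{\Omega\setminus S^j_n}\,\hE_n\chi^j_n\big).
\end{gathered}
\end{equation}
This builds an approximate Snell envelope as a sum of $M$ hitting probabilities.

\begin{lemma}\label{lem:layers}
The sets $S^j_n$ increase with $j$, and $S^M_p=\Omega$. Moreover $\rho_n\le U^M_n$ everywhere, and $U^M_n\le\rho_n+\e$ on $S^M_n$.
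\end{lemma}
\begin{proof}
We have $\rho_n-U^j_n\le1-j\e$ by induction on $j$. Indeed, on $S^j_n$ the left side decreases by exactly $\e$ at step $j$, and outside $S^j_n$ the inequality already holds for $U^{j-1}_n$. On $S^j_n$ we also have $\rho_n-U^j_n\ge1-(j+1)\e$, which gives $S^j_n\subset S^{j+1}_n$ for $j<M$. Taking $j=M$ in these two inequalities gives the last two claims. Finally, a point outside $S^M_p$ lies in no $S^j_p$. Then $U^{M-1}_p=0\le\rho_p$ at that point, which is a contradiction.
\end{proof}

Define the process $\Theta_n:=\e\sum_j\chi^j_n$. It is $[0,1]$-valued and nonincreasing, but not adapted. For $n<p$, put
\begin{equation}\label{eq:clock}
a_n:=\Theta_n-\Theta_{n+1},\qquad \Lambda_n:=\sum_{s\le n}\one_{S^M_s}\,\hE_sa_s,\qquad\Lambda_{-1}:=0.
\end{equation}
The adapted process $\Lambda$ measures the cost of waiting. The new dates are the stopping times
\begin{equation}\label{eq:dates}
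\sigma_j:=\min\{n<p:\Lambda_n>(j-1)\e\}\wedge p\quad(1\le j<q),\qquad\sigma_q:=p.
\end{equation}
The construction uses $M+2$ regression rounds.

For $\bj\in([q]^*)^N$, write $\bsi_{\bj}:=(\sigma^k_{j_k})_k$ and
\[
\tilde G(\bj):=H(\bsi_{\bj})+\sum_kw_k\Theta^k_{\sigma^k_{j_k}}.
\]
A random vector $\bJ$ with values in $([q]^*)^N$ is \emph{admissible} if $\{J_k\le j\}\in\cF_{\sigma^k_j}$ for all $k,j$. In that case $\bsi_{\bJ}\in\cT_p^N$. The reduced problem is $\tilde V_0:=\sup\E[\tilde G(\bJ)]$ over admissible $\bJ$. As $\sigma^k_j$ is nondecreasing in $j$, the function $\tilde G$ is supermodular. By \eqref{eq:H} and the monotonicity of $\Theta^k$, there are random variables $\nu^k_j\ge0$ such that
\begin{equation}\label{eq:BV}
|\tilde G(\bj+\be_k)-\tilde G(\bj)|\le\nu^k_{j_k},\qquad\sum_{j<q}\nu^k_j\le3w_k.
\end{equation}

\begin{proposition}\label{prop:reduction}
{\rm(i)} $V_0\le\tilde V_0+4\e+5\Delta$.\\
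{\rm(ii)} For every admissible $\bJ$, we have $\E[G(\bsi_{\bJ})]\ge\E[\tilde G(\bJ)]-2\e-2\Delta$.
\end{proposition}
\begin{proof}
Fix $k$, and let $d_k$ be the sum of the errors $\E^k|\hE_nf-\E_nf|$ over all regressions made for this component. By \eqref{eq:CS}, $\sum_k\E[w_k]d_k\le\sqrt2\Delta$. Since $\E_n\chi^j_n=1$ on $S^j_n$,
\[
|U^M_n-\E_n\Theta_n|\le\e\sum_j|\hE_n\chi^j_n-\E_n\chi^j_n|.
\]
Let $\tau\in\cT_p$. Conditioning on $\cF_n$ on each event $\{\tau=n\}$ and using Lemma~\ref{lem:layers}, we get
\begin{align}
\E^k[r_\tau]&\le\E^k[\Theta_\tau]+d_k,\label{eq:up}\\
\E^k[r_\tau]&\ge\E^k[\Theta_\tau]-\e-d_k\qquad\text{if }\{\tau=n\}\subset S^M_n\text{ for all }n.\label{eq:down}
\end{align}
If $\sigma_j=n<p$, then $\Lambda$ increases at time $n$, so that $S^M_n$ occurs. Also $S^M_p=\Omega$. Hence \eqref{eq:down} applies to $\sigma_{J_k}$. Multiplying by $\E[w_k]$ and summing over $k$ proves (ii).

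For (i), let $\tau\in\cT_p$ and $J:=\min\{j:\sigma_j\ge\tau\}$. Then $\{J\le j\}=\{\tau\le\sigma_j\}\in\cF_{\sigma_j}$. We claim that
\begin{equation}\label{eq:wait}
\Lambda_{\sigma_J-1}-\Lambda_{\tau-1}\le\e+\big(\Lambda_{p-1}-(q-2)\e\big)_+.
\end{equation}
Indeed, $\Lambda_{\tau-1}\ge(J-2)\e$, because $\sigma_{J-1}<\tau$ when $J>1$. If $J<q$, we combine this with $\Lambda_{\sigma_J-1}\le(J-1)\e$. If $J=q$, it gives \eqref{eq:wait} directly.

The variable $a_n$ vanishes outside $S^M_n$, and so does $\E_na_n$. Thus $\Lambda_n-\Lambda_{n-1}$ differs from $\E_na_n$ by at most $|\hE_na_n-\E_na_n|$. With $Y:=\sum_{n<p}\E_na_n$, it follows from \eqref{eq:wait} that
\[
\E^k[\Theta_\tau-\Theta_{\sigma_J}]=\E^k\Big[\sum_{n<p}\one_{\tau\le n<\sigma_J}\E_na_n\Big]\le\e+\E^k\big[(Y-(q-2)\e)_+\big]+2d_k.
\]
Since $\sum_na_n\le1$, we have
$\E^k[Y^2]\le2\,\E^k\big[\sum_n(\E_na_n)\,\E_n\sum_{s\ge n}a_s\big]\le2$.
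Now $(q-2)\e\ge M/2$ and $(Y-M/2)_+\le Y^2/(2M)$, so $\E^k[\Theta_\tau-\Theta_{\sigma_J}]\le2\e+2d_k$. With \eqref{eq:up}, this gives
\[
\E^k[r_\tau]\le\E^k[\Theta_{\sigma_J}]+2\e+3d_k.
\]
Apply this to each coordinate of $\btau\in\cT^N_p$. Since $H(\btau)\le H(\bsi_{\bJ})$ by \eqref{eq:H}, we obtain $\E[G(\btau)]\le\E[\tilde G(\bJ)]+4\e+3\sqrt2\Delta$.
\end{proof}

A binary problem needs no reduction. In that case we take $q=2$, $\sigma^k_1=n_k$, $\sigma^k_2=p$ and $\tilde G(\bj)=G(\bsi_{\bj})$. Then \eqref{eq:BV} and Proposition~\ref{prop:reduction} hold trivially.

\section{Main results}\label{sec:main}

\subsection{The algorithm}

Let $\cC$ be the set of distribution functions $0=A_0\le A_1\le\dots\le A_q=1$. For $A=(A^k)_k\in\cC^N$ and $u\in(0,1]$, define
\[
j_k(A,u):=\min\{j:A^k_j\ge u\},\qquad\Phi(A):=\int_0^1\tilde G(\bj(A,u))\,du.
\]
Thus $\Phi$ is the reward obtained when all components are randomized with the same uniform variable. It is concave (Lemma~\ref{lem:lovasz}).

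We describe a distribution by its masses on dyadic intervals, which keeps the dependence on $q$ logarithmic. Let $\cD$ be the family of dyadic subintervals of $[q]^*$. It has $h:=1+\log_2q$ levels. For $A\in\cC$ and $I=\{a+1,\dots,b\}\in\cD$, put $(DA)_I:=A_b-A_a$. Then $|DA|^2\le h$.

Each set $[j]^*$ is the disjoint union of a family $\cD_j\subset\cD$ of at most $h$ intervals. For $y\in[0,1]^{\cD}$, define $\cR(y)\in\cC$ by
\[
\cR(y)_j:=1\wedge\max_{1\le i\le j}\sum_{I\in\cD_i}y_I\quad(1\le j<q),\qquad\cR(y)_q:=1.
\]
We have
\begin{equation}\label{eq:R}
\cR(DA)=A,\qquad|\cR(y)-\cR(y')|_\infty\le\sqrt h\,|y-y'|.
\end{equation}
Both maps act componentwise on families indexed by $k$. Finally, for each $\omega$ and each $v\in(\R^{\cD})^N$, let
\begin{equation}\label{eq:prox}
P(v):=DA^*,\qquad A^*:=\operatorname*{argmax}_{A\in\cC^N}\Big\{\Phi(A)-\frac12|DA-v|_w^2\Big\}.
\end{equation}
The maximizer is unique, and hence measurable in $\omega$. Algorithm~\ref{alg:main} alternates between this deterministic problem and a regression that restores adaptedness.

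\begin{algorithm}[ht]
\caption{Dyadic progressive hedging for multiple stopping}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} The reward $G$, the parameter $\e=1/M$ and a regression method.
\State \textbf{Step 1: Reduction.} Construct $\sigma^k_j$ and $\tilde G$ as in Section~\ref{sec:reduced}.
\State Set $L\gets hM$, $y^0\gets0$ and $\lambda^0\gets0$.
\For{$\ell=1,\dots,L$}
\State \textbf{Step 2: Pathwise maximization.} By Lemma~\ref{lem:lovasz}, find $z^\ell\in D\cC^N$ with
\[|z^\ell-P(y^{\ell-1}-\lambda^{\ell-1})|_w\le\e^3.\]
\State \textbf{Step 3: Regression.} For $k\in[N]^*$ and $I\in\cD$, set
$y^{\ell,k}_I\gets\big(\hE^k_nz^{\ell,k}_I\big)\big|_{n=\sigma^k_{\max I}}$.
\State Set $\lambda^\ell\gets\lambda^{\ell-1}+z^\ell-y^\ell$.
\EndFor
\State \textbf{Step 4: Policy.} Set $\hat A\gets\cR\big(\frac1L\sum_{\ell=1}^Ly^\ell\big)$ and draw $u$ uniformly in $(0,1]$.
\State \Return $\hat\btau:=\bsi_{\bj(\hat A,u)}$.
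\end{algorithmic}
\end{algorithm}

The variable $\hat A^k_j$ only involves intervals with $\max I\le j$, so it is $\cF_{\sigma^k_j}$-measurable. For each $u$, the vector $\bj(\hat A,u)$ is therefore admissible, and $\hat\btau\in\cT_p^N$.

\subsection{The convergence results}\label{sec:convergence}

\begin{theorem}\label{thm:regression}
Let Assumption~\ref{ass:main} hold. Algorithm~\ref{alg:main} uses at most $C\e^{-1}\log\e^{-1}$ regression rounds, and $2/\e$ rounds in the binary case. For any outputs of these rounds, with total error $\Delta$,
\[
0\le V_0-\E[G(\hat\btau)]\le C\big(\e+\e^{-2}\Delta\big).
\]
\end{theorem}
\begin{proof}
There are $M+2+hM$ rounds in general, and $hM=2M$ in the binary case. We work in the Hilbert space of families $z=(z^k_I)$ with the norm $\|\cdot\|$. The formula
\[
(\Pi z)^k_I:=\E^k\big[z^k_I\,\big|\,\cF_{\sigma^k_{\max I}}\big]
\]
defines an orthogonal projection. By Lemma~\ref{lem:lovasz}, \eqref{eq:R} and \eqref{eq:CS},
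\begin{equation}\label{eq:Lip}
\big|\E\Phi(\cR(y))-\E\Phi(\cR(y'))\big|\le3\sqrt{2h}\,\|y-y'\|.
\end{equation}

\emph{Step 1: the exact iteration.} Keep the reduced problem fixed, and suppose first that $z^\ell=DA^\ell=P(y^{\ell-1}-\lambda^{\ell-1})$ and $y^\ell=\Pi z^\ell$. Then $\Pi\lambda^\ell=0$. Let $\bJ$ be admissible, $A^k_j:=\one_{J_k\le j}$ and $z:=DA$. We have $\Phi(A)=\tilde G(\bJ)$, $\Pi z=z$ and $\|z\|^2\le2h$. The optimality condition in \eqref{eq:prox} and orthogonality give
\begin{align*}
\E\Phi(A)-\E\Phi(A^\ell)&\le\ip{z^\ell-y^{\ell-1}+\lambda^{\ell-1}}{z-z^\ell}\\
&=\ip{y^\ell-y^{\ell-1}}{z-y^\ell}-\ip{\lambda^\ell}{\lambda^\ell-\lambda^{\ell-1}}\\
&\le\tfrac12\big(\|z-y^{\ell-1}\|^2-\|z-y^\ell\|^2+\|\lambda^{\ell-1}\|^2-\|\lambda^\ell\|^2\big).
\end{align*}
Denote averages over $\ell\in[L]^*$ by a bar. Summing over $\ell$, using concavity and taking the supremum over $\bJ$, we find
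\[
\tilde V_0-\E\Phi(\bar A)\le\frac1L\Big(h-\frac12\|\lambda^L\|^2\Big).
\]
Since $\bar A=\cR(\bar z)$ and $\bar z-\bar y=\lambda^L/L$, inequality \eqref{eq:Lip} yields
\begin{equation}\label{eq:exact}
\tilde V_0-\E\Phi(\cR(\bar y))\le\frac1L\Big(h-\frac12\|\lambda^L\|^2+3\sqrt{2h}\,\|\lambda^L\|\Big)\le\frac{10h}L=10\e.
\end{equation}

\emph{Step 2: propagation of errors.} Define $\cS v:=\Pi P(v)+(\mathrm{Id}-\Pi)(v-P(v))$. For each $\omega$, $P$ is the proximal map of a closed convex function in the norm $|\cdot|_w$, so it is firmly nonexpansive. Consequently
\[
\|\cS v-\cS v'\|^2\le\|P(v)-P(v')\|^2+\|(v-P(v))-(v'-P(v'))\|^2\le\|v-v'\|^2.
\]
Now let $y^\ell,z^\ell,\lambda^\ell$ be the actual iterates, and put $v^\ell:=y^\ell-\lambda^\ell$. We still have $\Pi y^\ell=y^\ell$, and \eqref{eq:Delta} gives $\sum_\ell\|y^\ell-\Pi z^\ell\|\le\Delta$. Expanding the definitions,
\[
v^\ell-\cS v^{\ell-1}=2(y^\ell-\Pi z^\ell)+\sum_{i<\ell}(y^i-\Pi z^i)+(2\Pi-\mathrm{Id})\big(z^\ell-P(v^{\ell-1})\big).
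\]
This vanishes for the exact iteration, and has norm at most $2\Delta+\e^3$ in general. As $\cS$ is nonexpansive, $v^\ell$ is within $\ell(2\Delta+\e^3)$ of its exact counterpart. The same bound holds for $y^\ell$, since $\|y^\ell-\Pi P(v^{\ell-1})\|\le\Delta+\e^3$. By \eqref{eq:Lip}, \eqref{eq:exact} and $h^{3/2}\le CM$,
\[
\tilde V_0-\E\Phi(\hat A)\le10\e+3\sqrt{2h}\,L\,(2\Delta+\e^3)\le C(\e+\e^{-2}\Delta).
\]
We conclude with Proposition~\ref{prop:reduction}, applying part (ii) to $\bj(\hat A,u)$ and integrating over $u$.
\end{proof}

\begin{remark}
The function $\E^k_nf$ minimizes $\E[w_k|\phi(\omega_1,\dots,\omega_n)-f|^2]$ over $\phi$. Each round is thus a weighted least squares problem under the law of the noise, and neural networks may be used for it. The constant in Theorem~\ref{thm:regression} depends on neither $N$, $p$ nor $\Gamma$. We make no claim about the size of the networks needed to make $\Delta$ small. The next theorem uses sample averages instead, and needs no approximation hypothesis.
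\end{remark}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:main} hold and let $\e\in(0,1/2]$. Set
\[
Q:=N\,(\Gamma p/\e)^{C\e^{-1}\log\e^{-1}},\qquad\text{or}\quad Q:=N\,(\Gamma p/\e)^{C/\e}\ \text{ in the binary case}.
\]
{\rm(i)} There is a randomized policy with expected reward at least $V_0-\e$, which is executed online with at most $Q$ queries and $NQ$ other operations.\\
{\rm(ii)} There is an algorithm of accuracy $\e$ with the same cost.
\end{theorem}
\begin{proof}
It suffices to obtain an error $C\e$ when $1/\e$ is a power of two. In each round, draw $m$ fresh independent paths $\zeta^1,\dots,\zeta^m$ from $\PP$. Write $\omega\oplus_n\zeta:=(\omega_1,\dots,\omega_n,\zeta_{n+1},\dots,\zeta_p)$ and set
\[
\hE^k_nf(\omega):=\frac{\sum_{i=1}^m(w_kf)(\omega\oplus_n\zeta^i)}{\sum_{i=1}^mw_k(\omega\oplus_n\zeta^i)}.
\]
This is a regression round in the above sense.

Condition on the earlier rounds, which fixes $f$, and fix $k$, $n$ and $\omega$. Let $W_i$ and $f_i$ be the values of $w_k$ and $f$ at $\omega\oplus_n\zeta^i$. Let $W:=\E[w_k|\cF_n](\omega)$ be the mean of $W_i$, and put $\hat f:=\hE^k_nf(\omega)$ and $\bar f:=\E^k_nf(\omega)$. Then
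\[
W(\hat f-\bar f)=\frac1m\sum_iW_i(f_i-\bar f)+\Big(W-\frac1m\sum_iW_i\Big)(\hat f-\bar f).
\]
The variables $W_i(f_i-\bar f)$ are centered and independent, and $|\hat f-\bar f|\le1$. So each term on the right has second moment at most $W\sup w_k/m$. It follows that the mean of $W|\hat f-\bar f|^2$ over the samples is at most $4\sup w_k/m$. Integrating over $\omega$ and summing over $k$, each term of \eqref{eq:Delta} has second moment at most $8\Gamma/m$. There are at most $Cp^2\e^{-4}$ terms. With $m:=\lceil\Gamma p^4\e^{-14}\rceil$, the mean of $\Delta$ is at most $C\e^3$, and Theorem~\ref{thm:regression} bounds the expected loss by $C\e$.

All functions are evaluated on demand. To evaluate at $\omega$ all quantities defined by the first $i$ rounds, we evaluate those defined by the first $i-1$ rounds at $\omega$ and at the $pm$ paths $\omega\oplus_n\zeta$, where $n<p$ and $\zeta$ is a sample of round $i$. By Lemma~\ref{lem:lovasz}, the remaining work at $\omega$ is at most $N(p/\e)^C$ queries and $N^2(pm/\e)^C$ operations. With $R$ rounds, the recursion makes at most $(pm+2)^{R+1}$ calls. The decisions at time $n$ depend only on $\omega_1,\dots,\omega_n$ and the seeds, so they are found by completing the observed path arbitrarily. This proves (i).

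For (ii), average the reward of this policy over $\e^{-2}$ fresh copies of $(\omega,u)$. Given the samples $\zeta$, the loss of the policy is nonnegative. The mean absolute error of the average is therefore at most $C\e$, and Markov's inequality concludes.
\end{proof}

\subsection{The lower bound}

We now show that the exponent must grow like $1/\e$. The reward hides a random key at each node of the scenario tree. A key can only be found after many keys of the next generation have been found, and hiding it costs only $O(1/p)$ units of reward out of a total of order $p$. This loss is small enough for the construction to be repeated over all $p$ generations.

\begin{theorem}\label{thm:lower}
Let $p\ge1$ and $s\ge2$ be integers, and let $B:=4ps$. For some $N\le3200\,p^5s\log s$, there is a family of binary problems with $N$ components and horizon $p$, with $\mu$ uniform on $[B]^*$, such that:\\
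{\rm(i)} Assumption~\ref{ass:main} holds with $\Gamma=B$, and $o_k\le B/N$ for all $k$.\\
{\rm(ii)} Every randomized algorithm of accuracy $\e<1/(16p)$ on this family makes at least $s^p$ queries in the worst case.
\end{theorem}
\begin{proof}
\emph{Step 1: construction.} Put
\[
\delta:=\frac1{2p},\qquad K:=2\lceil384\,p^3\log s\rceil\le800\,p^3\log s,\qquad N:=pBK.
\]
In this proof, $\ip xy$ is the average of the products $x_iy_i$, and $\one$ is the vector of ones.

Split the components into groups $n=0,\dots,p-1$, each made of $B$ blocks of size $K$. A component $k$ of group $n$ has sign $+1$ if $t_k>n$, and $-1$ otherwise. These signs form a vector $x_n\in\{\pm1\}^{BK}$. Choosing stopping times amounts to choosing each $x_n$ in an $\cF_n$-measurable way. For $n\in[p]^*$, let $x_n'\in\{\pm1\}^K$ be the block of $x_{n-1}$ with number $\omega_n$.

The nodes of the scenario tree are the words of length at most $p$ on $[B]^*$, and $\omega|n$ is the prefix of $\omega$ of length $n$. Each node $v$ other than the root receives a key $\eta_v:=(\xi_v,-\xi_v)$, where the $\xi_v$ are independent and uniform in $\{\pm1\}^{K/2}$. For an inner node $v$, let $\kappa_v:=(\eta_{v1},\dots,\eta_{vB})$ be the concatenation of the keys of its children. Define
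\[
u_n:=\ip{\kappa_{\omega|n}}{x_n}\quad(0\le n<p),\qquad u'_n:=\ip{\eta_{\omega|n}}{x'_n}\quad(1\le n\le p).
\]
Set $\alpha_0:=\ip\one{x_0}$ and $\gamma_0:=u_0$. For $1\le n<p$, set
\[
\alpha_n:=\ip\one{x'_n}+\ip\one{x_n},\qquad\gamma_n:=u'_n+u_n.
\]
With $\psi(\alpha,\gamma):=\max\{|\alpha|,|\gamma|-\delta\}$, the family consists of the two rewards
\begin{align*}
G^+&:=\frac1{4p}\Big(\psi(\alpha_0,\gamma_0)+\sum_{n=1}^{p-1}\psi(\alpha_n,\gamma_n)+u'_p\Big),\\
G^-&:=\frac1{4p}\Big(|\alpha_0|+\sum_{n=1}^{p-1}\psi(\alpha_n,\gamma_n)+u'_p\Big),
\end{align*}
for all choices of the keys.

\emph{Step 2: proof of (i).} Clearly $|G^\pm|\le1$. We have
\[
\psi(\alpha,\gamma)=\max_{\theta,\theta'\in\{\pm1\}}\Big\{\theta\,\frac{\alpha+\gamma}2+\theta'\,\frac{\alpha-\gamma}2+\frac\delta2(\theta\theta'-1)\Big\}.
\]
The quantities $\alpha_n\pm\gamma_n$ are linear in the signs, with nonnegative coefficients. The expression in braces is therefore jointly supermodular in the signs and $(\theta,\theta')$, and its maximum over $(\theta,\theta')$ is supermodular in the signs. The same holds for $|\alpha_0|=\max_\theta\theta\alpha_0$ and for the linear term $u'_p$. Each sign is nondecreasing in its date, so $G^\pm$ is supermodular.

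The function $\psi$ is $1$-Lipschitz for the maximum norm. Changing a sign of group $n$ changes term $n$ of $4pG^\pm$ by at most $2/(BK)$. It changes term $n+1$ by at most $2/K$, and only if the sign belongs to block $\omega_{n+1}$. Hence $\sum_ko_k\le p(2+2)/(4p)=1$ and $o_k\le1/(pK)=B/N$.

\emph{Step 3: the values differ.} Fix the keys, and let $V_0^\pm$ be the two values. The policy $x_n=\kappa_{\omega|n}$ makes every $u_n$ and $u'_n$ equal to $1$. Thus
\[
4pV_0^+\ge2p-p\delta=2p-\tfrac12.
\]
If a sign vector $\kappa$ has as many entries $+1$ as $-1$, then for every sign vector $x$,
\[
|\ip\one x|+|\ip\kappa x|=\max_\pm|\ip{\one\pm\kappa}x|\le1.
\]
This gives $|\alpha_0|\le1-u_0$, and $|\alpha_n|\le2-|u'_n|-|u_n|$ for $n\ge1$. Since $u_n,u_n'\in[-1,1]$, we also have $|\gamma_n|\le2-|u'_n-u_n|$. So $\psi(\alpha_n,\gamma_n)\le2+u'_n-u_n$ for $n\ge1$, and
\[
4pG^-\le2p-1+\sum_{n=0}^{p-1}(u'_{n+1}-u_n).
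\]
Under any policy $\E[u'_{n+1}|\cF_n]=u_n$, because $\omega_{n+1}$ selects a uniform block. Therefore $4pV_0^-\le2p-1$, and
\begin{equation}\label{eq:gap}
V_0^+-V_0^-\ge\frac1{8p}.
\end{equation}

\emph{Step 4: the rewards are indistinguishable.} Given a set $\cL$ of leaves, call a leaf \emph{open} if it is in $\cL$, and an inner node open if at least $s$ of its children are open. Call a node \emph{exposed} if it or one of its ancestors is open. Both notions are monotone in $\cL$. An open node of depth $n$ has at least $s^{p-n}$ leaves of $\cL$ below it. In particular, the root is not exposed if $|\cL|<s^p$.

Consider a deterministic algorithm that makes fewer than $s^p$ queries. We run it against the following fictitious oracle. Let $(\omega,\bt)$ be the $i$-th query, and $\cL_i$ the set of leaves in the first $i$ queries. The oracle returns $G^+(\omega,\bt)$, except that $\psi(\alpha_n,\gamma_n)$ is replaced by $|\alpha_n|$ whenever $\omega|n$ is not exposed for $\cL_i$.

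The leaf $\omega$ is exposed, and children of exposed nodes are exposed. So this answer only involves keys of exposed nodes, and we may draw each key at the moment its node becomes exposed. Condition on the keys drawn during the first $i-1$ queries. This determines the $i$-th query and $\cL_i$, while the remaining keys keep their original independent laws.

Suppose that $v=\omega|n$ is not exposed for $\cL_i$. Its exposed children are then open, so there are fewer than $s$ of them. Their keys contribute at most $s/B=\delta/2$ to $|\gamma_n|$. The rest of $\gamma_n$ is a linear combination of independent uniform signs, which come from $\xi_v$ (if $n\ge1$) and from the other children. The squares of its coefficients sum to at most
\[
\frac K2\Big(\frac2K\Big)^2+\frac{BK}2\Big(\frac2{BK}\Big)^2\le\frac4K.
\]
By Hoeffding's inequality, $|\gamma_n|>\delta$ has conditional probability at most $2e^{-K\delta^2/32}\le2s^{-6p}$. A union bound over the queries and over $n$ gives a total probability at most $2ps^{-5p}\le1/16$.

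Outside this event, $\psi(\alpha_n,\gamma_n)=|\alpha_n|$ at every node where a replacement was made, including the root. All fictitious answers then agree with both $G^+$ and $G^-$. Hence, with probability at least $15/16$ over the keys, the algorithm returns the same output on $G^+$ and $G^-$.

Conditioning on the seed extends this to randomized algorithms, run on both rewards with the same seed. If such an algorithm had accuracy $\e<1/(16p)$, both outputs would be accurate with probability at least $1/3$. By \eqref{eq:gap} they would then differ, which is a contradiction.
\end{proof}

For fixed $p$, letting $s\to\infty$ gives the bound $N^{p-o(1)}$ stated in the introduction. In terms of the accuracy, we obtain the following.

\begin{corollary}\label{cor:lower}
Let $\e\le1/200$, and consider algorithms of accuracy $\e$ for binary problems satisfying Assumption~\ref{ass:main}, with any given horizon of at least $1/(17\e)$.\\
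{\rm(i)} If $\Gamma\ge\e^{-2}$ and $N\ge\Gamma\e^{-5}$, they need at least $\Gamma^{1/(68\e)}$ queries.\\
{\rm(ii)} If $N\ge\e^{-10}$ and $\Gamma$ is unrestricted, they need at least $N^{1/(136\e)}$ queries.\\
{\rm(iii)} For some $N\le\e^{-5/2}$, they need at least $2^{c/\sqrt\e}$ queries even when $o_k\le1/N$ for all $k$.
\end{corollary}
\begin{proof}
We may add unused dates and components of zero influence. For (i), take $p:=\lfloor1/(17\e)\rfloor\ge1/(34\e)$ and $s:=\lceil\sqrt\Gamma\rceil\le2\sqrt\Gamma$. Then $4ps\le\Gamma$, $3200\,p^5s\log s\le\Gamma\e^{-5}$ and $s^p\ge\Gamma^{1/(68\e)}$. Part (ii) is the case $\Gamma=\sqrt N$.

For (iii), take $s=2$ and $p:=\lfloor(200\e)^{-1/2}\rfloor$, and divide the rewards by $B=8p$. The influences are then at most $1/N$, with $N\le\e^{-5/2}$. Accuracy $\e$ for the new rewards is accuracy $8p\e<1/(16p)$ for the original ones, so $2^p$ queries are needed.
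\end{proof}

In particular, no algorithm has a cost polynomial in $N$, $p$ and $1/\e$. For $N\ge\e^{-10}$ and $1/\e\le p\le N$, Theorem~\ref{thm:upper} and Corollary~\ref{cor:lower} place the query complexity between $N^{c/\e}$ and $N^{C\e^{-1}\log\e^{-1}}$. In the binary case it is $N^{\Theta(1/\e)}$.

\begin{remark}
The hard problems have the form \eqref{eq:model} if one adds a coordinate that records the noise and is never stopped. The other coordinates have unit increments, so that they record their stopping dates, and $G=g(\bX_p)$. The lower bound thus applies to every method that accesses $g$ by evaluation, including those of \cite{LT} with any architecture and training procedure. It also applies to the online execution of near-optimal policies, up to constants in $\e$ and a factor $O(\e^{-2})$, since averaging the reward of such a policy estimates $V_0$.
\end{remark}

\begin{remark}
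Some gaps remain. We do not know whether the factor $\log\e^{-1}$ can be removed from Theorem~\ref{thm:upper}. For equal weights, the power of $1/\e$ in the exponent is only located between $1/2$ and $1$. Finally, the lower bound concerns queries, and does not settle the case of explicitly given pairwise interactions.
\end{remark}

\section{Application to diffusions in continuous time}\label{sec:diffusion}

Let $X$ solve $dX_t=b(X_t)dt+\Sigma(X_t)dW_t$ in $\R^d$ on $[0,1]$, with $X_0$ deterministic. Time may be one of its coordinates. With $I^k_t:=\one_{t\le\tau_k}$, consider
\begin{equation}\label{eq:continuous}
V:=\sup_{\btau}\E\Big[\frac1N\sum_{k=1}^Nc^k(X_{\tau_k})+\int_0^1f(X_t,\bI_t)\,dt\Big],
\end{equation}
where the $\tau_k$ are $[0,1]$-valued stopping times of the Brownian filtration.

\begin{assumption}\label{ass:diffusion}
For some $\beta\ge1$, the functions $b$, $\Sigma$, $c^k$ and $f(\cdot,\bi)$ are $\beta$-Lipschitz for the Euclidean and Frobenius norms, with $|b|,|\Sigma|\le\beta\sqrt d$ and $|c^k|,|f|\le1$. For each $x$, the function $f(x,\cdot)$ is supermodular, and $|f(x,\bi)-f(x,\bi')|\le|\bi-\bi'|_1/N$.
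\end{assumption}

The time grid has to be refined as $d$ grows. The cost remains polynomial in $d$ because the exponent in Theorem~\ref{thm:upper} does not depend on the number of dates.

\begin{proposition}
Let Assumption~\ref{ass:diffusion} hold and let $\e\in(0,1/2]$. Then $V$ is computed with accuracy $\e$ from
\[
N\,(C_\beta\,d/\e)^{C\e^{-1}\log\e^{-1}}
\]
evaluations of the reward along Euler paths with $\lceil C_\beta\,d\,\e^{-2}\rceil$ steps, where $C_\beta$ depends only on $\beta$.
\end{proposition}
\begin{proof}
Round each $\tau_k$ up to the grid of mesh $1/p$. By the bounds on $b$ and $\Sigma$, this moves $X_{\tau_k}$ by at most $2\beta\sqrt{d/p}$ in $L^2$. It changes the integral in \eqref{eq:continuous} by at most $1/p$.

Let $(X^p_n)_{n\in[p]}$ be the Euler scheme. Doob's inequality and Gronwall's lemma give the usual bound $\E\max_n|X_{n/p}-X^p_n|^2\le C_\beta d/p$. We also have $\E|X_t-X_{n/p}|^2\le C_\beta d/p$ for $t\in[n/p,(n+1)/p]$. Uniformly over stopping times with values in the grid, the expected reward is thus within $C_\beta\sqrt{d/p}$ of that given by
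\[
3G(\bt):=\frac1N\sum_kc^k(X^p_{t_k})+\frac1p\sum_{n<p}f(X^p_n,\bI_{n+1}).
\]
This reward depends on $W$ only through its increments on the grid. The Brownian bridges between grid points are independent of these increments, so they act as a random seed and do not change the value. The function $G$ is supermodular and has $o_k\le1/N$. It remains to take $p=\lceil C_\beta d\e^{-2}\rceil$ and to apply Theorem~\ref{thm:upper} with $\Gamma=1$ and accuracy $\e/6$.
\end{proof}

\begin{remark}
Some terminal rewards that couple the stopped positions reduce to \eqref{eq:continuous}. If $d=N$, $b=0$ and $g(x)=\sum_{j,k}g_{jk}x_jx_k$, It\^o's formula gives
\[
\E\big[g(X^1_{\tau_1},\dots,X^N_{\tau_N})\big]=g(X_0)+\E\int_0^1\sum_{j,k}g_{jk}(\Sigma\Sigma^\top)_{jk}(X_t)\,I^j_tI^k_t\,dt.
\]
The integrand is supermodular when $g_{jk}(\Sigma\Sigma^\top)_{jk}\ge0$ for $j\ne k$. This is the case for dispersion penalties $-\sum_{j,k}\pi_{jk}(x_j-x_k)^2$ with $\pi_{jk}\ge0$, when a common noise makes the components positively correlated.
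\end{remark}

\appendix
\section{Technical results}\label{sec:appendix}

The concavity in the next lemma is classical \cite{Lovasz,Bach}. We include its proof because the algorithm uses the supergradients that it produces.

\begin{lemma}\label{lem:lovasz}
Fix $\omega$, and let $\tilde G$ be supermodular and satisfy \eqref{eq:BV}.\\
{\rm(i)} The function $\Phi$ is concave on $\cC^N$, and $|\Phi(A)-\Phi(A')|\le3\sum_kw_k|A^k-A'^k|_\infty$.\\
{\rm(ii)} If $|v|_\infty\le L+1$, as is the case in Algorithm~\ref{alg:main}, a deterministic procedure finds $z\in D\cC^N$ with $|z-P(v)|_w\le\e^3$. It uses $N\e^{-C}$ evaluations of $\tilde G$ and $N^2\e^{-C}$ operations.
\end{lemma}
\begin{proof}
(i) The set of $u$ for which exactly one of $j_k(A,u)$ and $j_k(A',u)$ is at most $j$ has measure $|A^k_j-A'^k_j|$. By \eqref{eq:BV}, $|\Phi(A)-\Phi(A')|\le\sum_{k,j}\nu^k_j|A^k_j-A'^k_j|$, which gives the Lipschitz bound.

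Consider a chain $\bc^0<\dots<\bc^{N(q-1)}$ from $(1,\dots,1)$ to $(q,\dots,q)$, in which each step raises one coordinate by one. Let $Y^k_j$ be the sum of the increments of $\tilde G$ over the steps that raise coordinate $k$ to a value at most $j$. Then $|Y^k_j|\le3w_k$.

Fix $\bj$, and suppose that step $i$ raises coordinate $k$ to the value $l$. The difference $\tilde G(\bj\wedge\bc^i)-\tilde G(\bj\wedge\bc^{i-1})$ vanishes if $j_k<l$. Otherwise it is at most $\tilde G(\bc^i)-\tilde G(\bc^{i-1})$, by supermodularity. Summing over $i$ gives $\tilde G(\bj)\le\tilde G(\bc^0)+\sum_kY^k_{j_k}$, with equality on the chain. With $\pi^k_j:=A^k_j-A^k_{j-1}$, we deduce
\[
\Phi(A)\le\tilde G(\bc^0)+\sum_{k,j}Y^k_j\pi^k_j.
\]
Equality holds for a chain containing all the points $\bj(A,u)$, and such a chain is found by sorting the numbers $A^k_j$. So $\Phi$ is a minimum of affine functions, and a supergradient costs at most $Nq$ evaluations.

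(ii) Let $\Psi$ be the objective in \eqref{eq:prox}, viewed as a function of $\pi$ on a product of simplices. In the norm $|\cdot|_w$ this set has diameter at most $2$, and the projection onto it is the Euclidean projection onto each simplex. For the corresponding inner product, $\Psi$ has a supergradient with entries
\[
\frac{Y^k_j}{w_k}-\sum_{I\ni j}\big((DA^k)_I-v^k_I\big).
\]
Its norm is at most $\sqrt{2q}\,(3+h(L+2))\le\e^{-C}$. The projected supergradient method with averaging has error at most $2\e^{-C}/\sqrt T$ after $T$ steps \cite[Theorem 3.2]{Bubeck}. After a number of steps polynomial in $1/\e$, it therefore returns $A$ with $\Psi(A^*)-\Psi(A)\le\e^6/2$. By strong concavity, $\frac12|DA-DA^*|_w^2\le\Psi(A^*)-\Psi(A)$, and we take $z:=DA$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bach} F.~Bach. Submodular functions: from discrete to continuous domains. \emph{Mathematical Programming}, 175:419--459, 2019.

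\bibitem{BEK} P.~Bank and N.~El Karoui. A stochastic representation theorem with applications to optimization and obstacle problems. \emph{Annals of Probability}, 32:1030--1067, 2004.

\bibitem{BRR} S.~Behnezhad, M.~Roghani and A.~Rubinstein. Local computation algorithms for maximum matching: new lower bounds. In \emph{FOCS}, 2023. arXiv:2311.09359.

\bibitem{Bubeck} S.~Bubeck. Convex optimization: algorithms and complexity. \emph{Foundations and Trends in Machine Learning}, 8:231--357, 2015.

\bibitem{CCG} S.~Cetin, Y.~Chen and D.~A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

\bibitem{CCK} D.~Chakrabarty, Y.~Chen and S.~Khanna. A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection. arXiv:2111.07474.

\bibitem{CP} X.~Chen and B.~Peng. On the complexity of dynamic submodular maximization. arXiv:2111.03198.

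\bibitem{CG} Y.~Chen and D.~A. Goldberg. Polynomial time algorithm for optimal stopping with fixed accuracy. arXiv:1807.02227.

\bibitem{FMV} U.~Feige, V.~S. Mirrokni and J.~Vondr\'ak. Maximizing non-monotone submodular functions. \emph{SIAM Journal on Computing}, 40:1133--1153, 2011.

\bibitem{Gonon} L.~Gonon. Deep neural network expressivity for optimal stopping problems. \emph{Finance and Stochastics}, 28:865--910, 2024.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. The ellipsoid method and its consequences in combinatorial optimization. \emph{Combinatorica}, 1:169--197, 1981.

\bibitem{HY} B.~He and X.~Yuan. On the $O(1/n)$ convergence rate of the Douglas--Rachford alternating direction method. \emph{SIAM Journal on Numerical Analysis}, 50:700--709, 2012.

\bibitem{KQR} M.~Kobylanski, M.-C. Quenez and E.~Rouy-Mironescu. Optimal multiple stopping time problem. \emph{Annals of Applied Probability}, 21:1365--1399, 2011.

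\bibitem{LT} M.~Lauri\`ere and M.~Talbi. Deep learning for the multiple optimal stopping problem. arXiv:2512.22961.

\bibitem{Lovasz} L.~Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, pages 235--257. Springer, 1983.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets. Scenarios and policy aggregation in optimization under uncertainty. \emph{Mathematics of Operations Research}, 16:119--147, 1991.

\bibitem{Shapiro} A.~Shapiro. On complexity of multistage stochastic programs. \emph{Operations Research Letters}, 34:1--8, 2006.

\bibitem{SF} Z.~Svitkina and L.~Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. \emph{SIAM Journal on Computing}, 40:1715--1737, 2011.

\bibitem{TTZ} M.~Talbi, N.~Touzi and J.~Zhang. From finite population optimal stopping to mean field optimal stopping. \emph{Annals of Applied Probability}, 34, 2024.

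\bibitem{Topkis} D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26:305--321, 1978.

\bibitem{ZJ} J.~Zhang and P.~Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

\end{thebibliography}

\end{document}
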